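# Overturning Dynamic Treatment Regimes With a Time-Varying Instrumental Variable: Sharp Thresholds and Sharp Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**: An instrumental variable (IV) can prove that some dynamic treatment regime is strictly better than the regime that is optimal under no unmeasured confounding. We determine how strong the IV must be for this to happen, and how large the proven gain can be. Consider a binary IV that is a fair coin at each stage, and a total reward in $[0,1]$. With one stage, a reversal requires a compliance rate above $1/2$ and an observed odds ratio below $2$, and the proven gain is at most $7-4\sqrt3\approx0.072$. With $K$ stages, the critical compliance rate falls to $2/(2^{K-1}+1)^2$, the critical odds ratio rises to $2^{2K-1}$, and the largest gain, which we give in closed form, tends to one. If every compliance rate is at most a small number $c$, the largest gain is $1-e^{-Kc/2}+O(\sqrt c)$. All these constants are sharp. We also obtain the sharp constants for unbalanced and multi-valued IVs. The upper bounds allow defiers and arbitrary persistent confounding, and they apply to every valid method of bounding.

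**Keywords**: Causal inference, Cornfield condition, Dynamic treatment regime, Instrumental variable, Policy improvement

## 1 Introduction

Individualized treatment rules (ITRs) and dynamic treatment regimes (DTRs) are usually learned from observational data under the no unmeasured confounding assumption (NUCA), or under its multiple-stage form, the sequential randomization assumption (SRA). An analyst who doubts the assumption may look for a regime that is provably better than the one so obtained. Policy improvement based on sensitivity analysis (Kallus and Zhou, 2018) cannot supply one, because a sensitivity model contains the unconfounded model. Chen and Zhang (2021) pointed out that an instrumental variable (IV) escapes this obstruction, and they illustrated the point by simulation.

This leaves a basic question open. *When can an IV overturn the SRA-optimal regime, and by how much?* Two requirements pull against each other. A weak IV gives bounds too wide to prove anything. A strong IV nearly randomizes the treatment, so the naive comparison is already nearly right.

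We answer the question for every horizon $K$, in terms of the strength $c$ and the balance $q$ of the IV. We find the exact strength below which no improvement can be proved. We find the exact maximum of the provable improvement as a function of the observed odds ratio, which yields a Cornfield-type condition for IVs. We also find the limit of this maximum for weak IVs over long horizons. At a single stage, a balanced IV can do little against the naive rule. Over many stages, arbitrarily weak IVs can prove that the naive regime forfeits almost the whole range of the reward.

Earlier work computes bounds for a given distribution. Single-stage IV bounds are due to Robins (1989), Manski (1990) and Balke and Pearl (1997); see Swanson et al. (2018). Machado et al. (2019) and Locher et al. (2026) study when the sign of an average effect can be inferred. Cui (2021) shows that an IV-based rule can be worse than the NUCA-optimal one. Han (2024) obtains sharp bounds on differences between DTR values by linear programming, and the quantity we study is a bound of that kind. More recent work treats stage-specific confounding without an IV (Alvarez and Ferrando, 2026), combines an IV with a sensitivity model (Olivas-Martinez and Tchetgen Tchetgen, 2026), and considers infinitesimal improvements of a continuous treatment (Lin and Syrgkanis, 2026). To our knowledge, none of this work determines how far the IV ranking of regimes can contradict the SRA ranking, even for $K=1$. Our results are closer in spirit to the conditions of Cornfield et al. (1959) and Ding and VanderWeele (2016), with the IV taking the place of the confounder.

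Section 1.1 gives an example. Section 2 treats one stage, and Section 3 treats any number of stages. Section 4 evaluates the constants, and Section 5 discusses their scope. All proofs are in the appendices.

### 1.1 Example: A Reversal at a Single Stage

Let the IV be a fair coin. Suppose that 20% of patients always take the treatment, and all of them fail. The other 80% comply with the IV. They always succeed when treated, and succeed with probability $0.7$ when untreated.

The success rate is $2/3$ among the treated and $0.7$ among the untreated, so the NUCA-optimal rule withholds treatment. The IV shows that treating everyone yields $0.8$, while treating no one yields at most $0.8\times0.7+0.2=0.76$. The naive rule is overturned, but it takes a very strong IV to prove a gain of $0.04$. The next section shows that both features are unavoidable.

## 2 Overturning Individualized Treatment Rules with an Instrumental Variable

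Fix a stratum of the covariates. Let the treatment be $A\in\{\pm1\}$ and the outcome $Y\in[0,1]$. Let $Z$ be a *fair* IV, that is, a valid binary IV taking each value with probability $1/2$. Call a unit a *responder* if its treatment depends on $Z$. Let $c$ be the fraction of responders, which is the usual compliance rate when there are no defiers. Let $e=\max_aP(A=a)<1$, so that $1/2\le e\le1-c/2$.

Label the treatments so that the NUCA-optimal rule chooses $-1$; that is, $E[Y\mid A=+1]\le E[Y\mid A=-1]$. Let $L$ be the sharp IV lower bound on $E[Y(+1)-Y(-1)]$. With any valid bounds, the IV-improved ITR of Chen and Zhang (2021) changes the decision only if $L>0$.

**Theorem 2.1** (Gain from a fair IV at one stage). *We have*
$$L\le(2e-1)\,(c/e-1)_+ .$$
*For every pair with $1/2\le e\le1-c/2$ and $c>e$, equality holds in a model with a binary outcome and no defiers.*

The compliance rate must therefore exceed the prevalence of the more common treatment. If exactly half of the stratum is treated, no fair IV can overturn the rule, however strong it is. Maximizing over $e$ gives the largest gain at compliance rate $c$:
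$$
\begin{cases}
0, & c\le1/2,\\
(\sqrt{2c}-1)^2, & 1/2\le c\le3-\sqrt5,\\
(1-c)(3c-2)/(2-c), & 3-\sqrt5\le c\le1.
\end{cases}
$$
This function peaks at $c=2-2/\sqrt3\approx0.845$, where it equals $7-4\sqrt3$.

## 3 Overturning Dynamic Treatment Regimes with an Instrumental Variable

### 3.1 SRA-Optimal DTRs and the Certified Gain

There are $K$ stages, with histories $H_k=(X_1,A_1,R_1,\dots,X_k)$ and treatments $A_k\in\{\pm1\}$. We write $H_{K+1}$ for the whole trajectory. Observed variables take finitely many values, and no constant below depends on how many. The possible values of the reward $R_k$ lie in $[0,b_k]$ and include both endpoints. We normalize $\sum_kb_k=1$ and write $B_k=\sum_{t\ge k}b_t$.

An *IV model* consists of a latent variable $U$, whose values we call units, and mechanisms
$$
X_1=\xi_0(U),\qquad Z_k\mid(U,Z_1,\dots,Z_{k-1})\sim\zeta_k(\cdot\mid H_k),
$$
$$
A_k=\alpha_k(H_k,Z_k,U),\qquad (R_k,X_{k+1})=\xi_k(H_k,A_k,U).
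$$
This is the graph in Figure 1 of Chen and Zhang (2021), with any number of stages and with the law of the IV allowed to depend on the history. The variable $U$ is unrestricted and may confound all stages at once. A DTR $\pi$ maps histories to treatments, and $V^\pi$ is the expected total reward when $\pi$ replaces the mechanisms $\alpha_k$.

A history is *observed* if it has positive probability. We assume throughout that both treatments have positive probability at every observed history. The value that the SRA assigns to $\pi$ is given by the g-formula (Robins, 1986):
$$
v^\pi(h)=E[R_k+v^\pi(H_{k+1})\mid H_k=h,\ A_k=\pi(h)],\qquad v^\pi(H_{K+1})=0 .
$$
A DTR is *SRA-optimal* if it maximizes $v^\pi(h)$ at every observed history.

Let $\kappa(a\mid h,u)=\sum_z\zeta_k(z\mid h)\,1\{\alpha_k(h,z,u)=a\}$. The unit $u$ is a *responder at $h$* if $0<\kappa(+1\mid h,u)<1$. Fix $q\in(0,1/2]$ and $c\in(0,1]$, and write $p=1-q$ throughout.

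**Assumption 1** (Balance). *At every observed history $h$, every responder has $q\le\kappa(+1\mid h,u)\le p$.*

**Assumption 2** (Strength at most $c$). *At every observed history $h$, $P(U\text{ is a responder at }h\mid H_k=h)\le c$.*

Assumption 1 holds if every value of the IV has conditional probability at least $q$. In particular, a fair IV has $q=1/2$. It also holds if the IV is *monotone*, meaning that $\alpha_k$ is nondecreasing in $z$, and its two extreme values have conditional probability at least $q$. For a monotone IV, the probability in Assumption 2 is the difference in treatment rates between the extreme values, so both assumptions can be checked from the data. Assumption 2 is vacuous when $c=1$.

**Definition 3.1** (Certified gain). *The certified gain of $\pi$ over a baseline $\pi^{\rm b}$ is*
$$\Delta(\pi,\pi^{\rm b})=\inf\,\{V^\pi-V^{\pi^{\rm b}}\},$$
*where the infimum is over all IV models with the given observed law. We denote by $G_K(q,c)$ the supremum of $\Delta(\pi,\pi^{\rm b})$ over all $K$-stage models satisfying Assumptions 1 and 2, all SRA-optimal $\pi^{\rm b}$, and all $\pi$.*

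No valid method can guarantee more than $\Delta$. We work with $\Delta$ directly because, for $K\ge2$, the relative value function in Chen and Zhang (2021) omits the effect of an action on the baseline's later rewards. For example, take perfect compliance, $R_1=\frac14 1\{A_1=+1\}$ and $R_2=\frac34 1\{A_1=-1\}$. Switching $A_1$ from $-1$ to $+1$ has relative value $1/4$, although it loses $1/2$.

### 3.2 The Critical Strength

Define
$$
c_1(q)=\min\Big\{\frac{4q}{(1+2q)^2},\ \frac q{1-q^2}\Big\},\qquad
c_K(q)=\frac{4q^{2K-1}}{(1+2q^K)^2}\quad(K\ge2).
$$

**Theorem 3.1** (Critical strength). *$G_K(q,c)>0$ if and only if $c>c_K(q)$. For a fair IV, the threshold is $2/(2^{K-1}+1)^2$ for every $K\ge1$.*

At or below the threshold, the proof gives, for each $\pi$, an IV model with the same observed law in which $\pi$ is no better than the SRA-optimal DTR. Hence no valid test for the superiority of $\pi$ has power above its level, whatever the sample size.

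The threshold falls with $K$ for the following reason. A unit that follows a treatment path only when encouraged is seen on that path less often than a unit that follows it regardless. The g-formula therefore underweights responders by a factor as small as $q$ per stage, whereas the IV bounds count them in full.

### 3.3 The Largest Gain and a Cornfield Condition

For $0<r\le p/q$, let $\tau=\frac12\big(\sqrt{2+r-2qr/p}-\sqrt r\big)$ and
$$
\Phi(r)=\max\Big\{\frac{\tau^2}{1-\tau^2},\ \frac{p^2-qr}{p(\sqrt p+\sqrt r)^2}\Big\}.
$$
Set $\Phi(r)=0$ for $r>p/q$. The function $\Phi$ is continuous, and it is positive exactly when $r<p/q$. For a fair IV and $r\le1$, it simplifies to
$$
\Phi(r)=\frac{1-\sqrt{r(2-r)}}{1+\sqrt{r(2-r)}} .
$$

Call $h$ a *departure history* for $\pi$ and $\pi^{\rm b}$ if the treatments in $h$ agree with both regimes and $\pi(h)\ne\pi^{\rm b}(h)$.

**Theorem 3.2** (Largest gain at a given odds ratio). *Let Assumption 1 hold and let $\rho>0$. Suppose that at every observed departure history $h$, at any stage $k$,*
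$$
v^{\pi^{\rm b}}(h)\,\{B_k-v^\pi(h)\}\ \ge\ \rho\,v^\pi(h)\,\{B_k-v^{\pi^{\rm b}}(h)\}. \tag{3.1}
$$
*Then $\Delta(\pi,\pi^{\rm b})\le\Phi(\rho\,q^{2K-1})$. Whenever the right-hand side is positive, equality is attained with a monotone IV and a binary terminal reward. If also $\rho\ge1$, it is attained with $\pi^{\rm b}$ SRA-optimal.*

Condition (3.1) says that the SRA favors the baseline by an odds ratio of at least $\rho$. An SRA-optimal baseline satisfies it with $\rho=1$. This gives the following corollary.

**Corollary 3.1** (Ceiling and Cornfield condition).

1. *The largest certified gain over an SRA-optimal DTR is $G_K(q,1)=\Phi(q^{2K-1})$.*
2. *If (3.1) holds with $\rho\ge(1-q)/q^{2K}$, no IV satisfying Assumption 1 can certify a positive gain. No smaller constant has this property.*

For one stage and a binary outcome, a fair IV thus never reverses an association whose odds ratio is at least $2$. The ceiling in Part 1 does not depend on ties in the SRA ranking, since one may let $\rho$ decrease to $1$.

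### 3.4 Weak Instruments over Long Horizons

**Theorem 3.3** (Weak IVs accumulate). *For every $K$ and every $c\le1/4$,*
$$
0\ \le\ 1-(1-c)(1-pc)^{K-1}-G_K(q,c)\ \le\ 2\sqrt{qc}.
$$
*In particular, if $c\to0$ and $Kc\to t\in[0,\infty]$, then $G_K(q,c)\to1-e^{-pt}$.*

A weak IV therefore has two relevant horizons. Reversals first become possible after about $\log(1/c)/\{2\log(1/q)\}$ stages, and they can be large after order $1/c$ stages. The upper bound $1-(1-c)(1-pc)^{K-1}$ is proved for every baseline. In this limit, SRA-optimality gives a baseline no worst-case protection at all.

### 3.5 A Naive Regime That Cannot Be Overturned

The g-formula pools units across values of the IV. Under monotonicity, this pooling is the only source of reversals.

Let the IV be monotone, with extreme values $z_{-1}$ and $z_{+1}$ of positive conditional probability. Define the *per-protocol g-formula* by adding to the stage-$k$ conditioning event the requirement that $Z_j=z_{A_j}$ for all $j\le k$.

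**Proposition 3.1** (Per-protocol optimality cannot be refuted). *There is an IV model with the given observed law in which every DTR has its per-protocol value. Hence no DTR has a positive certified gain over a per-protocol optimal DTR.*

The two g-formulas agree when the transitions are independent of the IVs given $(H_k,A_k)$, as they are without unmeasured confounding. The per-protocol regime is thus optimal in that case, and it cannot be overturned otherwise.

## 4 Numerical Illustration

Table 1 evaluates the constants for a fair IV.

**Table 1.** Sharp constants for a fair IV and a total reward in $[0,1]$.

| Stages $K$ | Some compliance rate must exceed | Odds ratio must be below | Largest certified gain |
|---|---|---|---|
| 1 | $1/2$ | 2 | $7-4\sqrt3\approx0.072$ |
| 2 | $2/9$ | 8 | $(8-\sqrt{15})/(8+\sqrt{15})\approx0.348$ |
| 3 | $2/25$ | 32 | $0.603$ |
| 4 | $2/81$ | 128 | $0.778$ |

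The first row bears on the common practice of splitting an IV at its median. For a monotone IV whose extreme quartiles are kept as separate levels, $q=1/4$, and the three entries of that row become $4/15$, $12$ and $0.357$.

## 5 Discussion

We have determined the sharp limits of an IV's ability to overturn the SRA-optimal regime. The bounds concern the gain that can be proved, and the true gain may be larger. They continue to hold if the analyst assumes monotonicity, because the least favorable model leaves the treatment mechanism unchanged. Restrictions on outcomes, such as homogeneous effects or monotone treatment response, define smaller models and can certify more.

Sharpness is over the whole class of models in Definition 3.1. Our extremal models have a terminal reward and, for $q<1/2$, a three-valued IV. The constants may be more restrictive for a prescribed pattern of intermediate rewards or for an unbalanced binary IV.

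Two problems remain. For general $K$, we have found the zero set, the maximum and the weak-IV limit of $c\mapsto G_K(q,c)$, but not the whole curve. We have also not treated IVs that act directly on later treatments, as in Han (2024).

## Appendix A. Proofs Regarding the Upper Bounds

### A.1 Preliminary Results

We state four lemmas, deduce the upper bounds, and then prove the lemmas. The first two reduce the problem to a two-by-two table at each departure history. The last two solve extremal problems for such tables.

Let $W(h,u)=P(H_k=h\mid U=u)$. Say that $u$ *reaches* $h$ if $W(h,u)>0$, and that it reaches $(h,a)$ if in addition $\kappa(a\mid h,u)>0$. When positive, $W(h,u)$ is a product of $k-1$ positive values of $\kappa$, so
$$W(h,u)\in[q^{k-1},1]. \tag{A.1}$$
The path of a unit under $\pi^{\rm b}$ is deterministic, so each unit reaches at most one departure history. Departure histories that are unobserved or have $B_k=0$ contribute nothing below and are ignored.

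Suppose $u$ reaches a departure history $h$ at stage $k$. Let it follow $\pi$ from $h$, stopping at the first prescribed treatment that has $\kappa=0$. Let $S_h(u)$ be the sum of the rewards collected from stage $k$ up to that point, divided by $B_k$. Define $F_h(u)$ in the same way along $\pi^{\rm b}$, with the losses $b_t-R_t$ in place of the rewards. Thus $S_h$ is the success of $\pi$, and $F_h$ the failure of $\pi^{\rm b}$, that the IV can bring into view.

**Lemma A.1** (Least favorable model). *Some IV model with the same observed law and the same mechanisms $\alpha_k$ satisfies*
$$
V^\pi-V^{\pi^{\rm b}}\le\sum_hB_k\,E\big[1\{W(h,U)>0\}\,\{S_h(U)+F_h(U)-1\}\big],
$$
*where the sum is over departure histories and $k$ is the stage of $h$.*

Let
$$\psi(s)=\max\Big\{\frac{qs}{1-ps},\ \frac{s-pc}{1-pc}\Big\}.$$
This is a convex increasing bijection of $[0,1]$. We write $\psi^j$ for its $j$-th iterate and $\operatorname{odds}(s)=s/(1-s)$. The first entry of the maximum gives
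$$\operatorname{odds}(\psi(s))\ge q\operatorname{odds}(s). \tag{A.2}$$

**Lemma A.2** (Distortion by the g-formula).

1. *Let $h$ be observed and $s(U)\in[0,1]$. Suppose that, among the units reaching $h$, those with $\kappa(a\mid h,u)=0$ have the smallest value of $s$. Then $E[s\mid H_k=h,A_k=a]\ge\psi(E[s\mid H_k=h])$.*
2. *At a departure history $h$ of stage $k$, let $\mu=E[S_h\mid H_k=h,A_k=\pi(h)]$ and $\nu=E[F_h\mid H_k=h,A_k=\pi^{\rm b}(h)]$. Then*
$$
g:=v^\pi(h)/B_k\ge\psi^{K-k}(\mu),\qquad 1-g_{\rm b}:=1-v^{\pi^{\rm b}}(h)/B_k\ge\psi^{K-k}(\nu).
$$

Lemma A.1 is a sequential form of the worst-case imputation of Robins (1989) and Manski (1990). Part 1 of Lemma A.2 is a reweighting inequality of the kind used in sensitivity analysis (Rosenbaum, 2002; Tan, 2006), where distortions are known to compound over stages (Namkoong et al., 2020). Here the bound on the weights comes from the law of the IV.

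A *table* is a random triple $(\kappa,S,F)$ with $\kappa\in\{0,1\}\cup[q,p]$ and $S,F\in\{0,1\}$, such that $S=0$ if $\kappa=0$ and $F=0$ if $\kappa=1$. Its responders are those with $0<\kappa<1$. Its *helped* and *harmed* masses are
$$\eta=P(S=F=1),\qquad\delta=P(S=F=0),$$
so that $E[S+F-1]=\eta-\delta$. Helped units are always responders. The cells of the table are
$$
N_{11}=E[\kappa S],\quad N_{10}=E[\kappa(1-S)],\quad N_{00}=E[(1-\kappa)F],\quad N_{01}=E[(1-\kappa)(1-F)].
$$
We call it a *$\theta$-table* if $N_{11}N_{00}\le\theta N_{10}N_{01}$. These notions are symmetric under $(\kappa,S,F)\mapsto(1-\kappa,F,S)$.

**Lemma A.3** (Largest gain of a table). *Every $(q/r)$-table has $\eta-\delta\le\Phi(r)$.*

**Lemma A.4** (Tables with few responders). *Let $\theta\ge1$, and suppose that*
$$
\Lambda:=\min\Big\{2\sqrt{\frac q{\theta c}}-q-\frac q\theta,\ \ \frac{q(1-pc)}{\theta pc}\Big\}\ge1 .
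$$
*Then every $\theta$-table whose responders have mass at most $c$ satisfies $\delta\ge\Lambda\eta$.*

A departure history $h$ gives two tables. In both, $\kappa=\kappa(\pi(h)\mid h,U)$, and $S,F$ are independent Bernoulli variables given $U$, with means $S_h(U),F_h(U)$.

- The *observed table* draws $U$ conditionally on $H_k=h$. It has $N_{11}/N_{10}=\operatorname{odds}(\mu)$ and $N_{00}/N_{01}=\operatorname{odds}(\nu)$.
- The *reached table* draws $U$ conditionally on $W(h,U)>0$.

The first law of $U$ has density proportional to $W(h,U)$ with respect to the second.

### A.2 Proof of the Upper Bound in Theorem 2.1

For $K=1$ the two tables coincide, and Lemma A.1 gives $L\le ES+EF-1$. The NUCA ranking says that $\mu+\nu\le1$. By symmetry we may assume $E\kappa=e$. Since $\kappa\in\{0,\frac12,1\}$,
$$ES\le\min\{2\mu e,\ \mu e+c/2\},\qquad EF\le2\nu(1-e).$$
Hence
$$L\le\min\{2\mu e,\ \mu e+c/2\}+2(1-\mu)(1-e)-1.$$
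The right-hand side is piecewise linear in $\mu\in[0,1]$. It equals $1-2e\le0$ at $\mu=0$, and $e+c/2-1\le0$ at $\mu=1$. At its only breakpoint, $\mu=c/(2e)$, it equals $(2e-1)(c/e-1)$. ∎

### A.3 Proof of the Upper Bound in Theorem 3.1

We may take $c=c_K(q)$. Fix a departure history $h$ at stage $k$, and put $j=K-k$ and $\Gamma=q^{1-k}$. By (A.1), its term in Lemma A.1 equals
$$
B_kP(H_k=h)\,E\Big[\frac{S+F-1}{W(h,U)}\,\Big|\,H_k=h\Big]\le B_kP(H_k=h)\,(\Gamma\eta-\delta),
$$
where $\eta$ and $\delta$ belong to the observed table. By Lemma A.4, it suffices to show that this is a $\theta$-table for some $\theta\ge1$ with $\Lambda\ge\Gamma$. SRA-optimality gives $g\le g_{\rm b}$.

If $K=1$, then $\mu+\nu\le1$, so $\theta=1$ works. The two entries of $\Lambda$ are at least $1$ exactly when $c\le4q/(1+2q)^2$ and $c\le q/(1-q^2)$, respectively. Now let $K\ge2$.

*Step 1: the observed table is a $\theta$-table with $\theta=\{5/(4q)\}^j$.* Since $4pq\le1$ and $q^K\le1/4$,
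$$pc\le q^K/(1+2q^K)^2\le1/9.$$
We have $\psi^{-1}(s)\le pc+(1-pc)s$. For $1/2\le s<1$ this gives
$$
\operatorname{odds}(\psi^{-1}(s))\le\Big\{1+\frac{pc}{(1-pc)s}\Big\}\operatorname{odds}(s)\le\frac54\operatorname{odds}(s). \tag{A.3}
$$
By Lemma A.2, $\mu\le\psi^{-j}(g)$ and $\nu\le\psi^{-j}(1-g)$. If $g\in\{0,1\}$, then $\mu\nu=0$ and there is nothing to prove. Otherwise, one of $g$ and $1-g$ is at least $1/2$. So are all its iterates under $\psi^{-1}$, because $\psi^{-1}(s)\ge s$. Apply (A.3) to that one and (A.2) to the other. This gives $\operatorname{odds}(\mu)\operatorname{odds}(\nu)\le\theta$.

*Step 2: the first entry of $\Lambda$ is at least $\Gamma$.* We have $2\sqrt{q/c}=q^{1-K}+2q$, so this entry equals
$$\Gamma\{4/(5q)\}^{j/2}-q(1-\theta^{-1/2})^2.$$
For $j=0$ it equals $\Gamma$. For $j=1$ it is at least $1.26\,\Gamma-5/64$, because $q(1-\sqrt{4q/5})^2\le5/64$. For $j\ge2$ it is at least $1.6\,\Gamma-1/2$. Both lower bounds exceed $\Gamma$, since $\Gamma\ge1$.

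*Step 3: the second entry of $\Lambda$ is at least $\Gamma$.* We need $pc/(1-pc)\le(4/5)^jq^K$. As $pc\le1/9$ and $j\le K-1$, it suffices that
$$
\frac98\cdot\frac{4pq^{K-1}}{(1+2q^K)^2}\le\Big(\frac45\Big)^{K-1}.
$$
For $K\ge3$, the left-hand side is at most $(9/8)2^{2-K}$, which is enough. For $K=2$, we have $4q(1-q)\le0.7(1+4q^2)$, because $6.8q^2-4q+0.7$ has no real root. The left-hand side is then at most $(9/8)(0.7)<4/5$. ∎

### A.4 Proof of the Upper Bound in Theorem 3.2

Take $c=1$ and fix a departure history at stage $k$. If $g=0$ or $g_{\rm b}=1$, Lemma A.2 gives $\mu\nu=0$. Otherwise (3.1) forces $g,g_{\rm b}\in(0,1)$, and Lemma A.2 and (A.2) give
$$\operatorname{odds}(\mu)\operatorname{odds}(\nu)\le q^{-2(K-k)}/\rho .$$
In either case the observed table is a $(q^{-2(K-k)}/\rho)$-table.

By (A.1), passing to the reached table multiplies each of $N_{11}/N_{10}$ and $N_{00}/N_{01}$ by at most $q^{1-k}$, and it preserves empty cells. The reached table is therefore a $(q/r)$-table with $r=\rho q^{2K-1}$. Lemmas A.1 and A.3 now give
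$$\Delta(\pi,\pi^{\rm b})\le\Phi(r)\sum_hP\{W(h,U)>0\}\le\Phi(r). \qquad∎$$

### A.5 Proof of the Upper Bound in Theorem 3.3

Let $\pi^{\rm b}$ be any baseline. Let $s(u)$ indicate that $u$ reaches a departure history and is a responder there. Non-responders have $S_h+F_h\le1$, so Lemma A.1 gives $\Delta\le E\,s(U)$.

We claim that every observed history $h$ of stage $k$ whose treatments agree with both regimes satisfies
$$1-E[s\mid H_k=h]\ge(1-c)(1-pc)^{K-k}.$$
At a departure history this follows from Assumption 2. At any other such history of stage $K$, we have $s=0$. In the remaining case, let $a$ be the common treatment. Units with $\kappa(a\mid h,u)=0$ have $s=0$, so Part 1 of Lemma A.2 gives
$$1-E[s\mid H_k=h]\ge(1-pc)\{1-E[s\mid H_k=h,A_k=a]\}.$$
The claim follows by backward induction. Averaging over $X_1$ gives $\Delta\le1-(1-c)(1-pc)^{K-1}$. ∎

### A.6 Proof of Proposition 3.1

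By monotonicity, $u$ reaches $(h,a)$ exactly when it produces $(h,a)$ under the matching extreme values of the IV. Given $U=u$, the per-protocol conditioning event therefore has probability $1\{u\text{ reaches }(h,a)\}$ times a constant that does not depend on $u$. So the per-protocol transition law at $(h,a)$ is the law of $\xi_k(h,a,U)$ among the units reaching $(h,a)$.

Enlarge $U$ by one independent draw from this law for each observed pair $(h,a)$. Use the draw in place of $\xi_k(h,a,u)$ when $u$ does not reach $(h,a)$. This leaves the observed law unchanged.

Under any DTR, the units arriving at $(h,a)$ consist of all the units that reach it, together with others that use the fresh draw. Both groups move according to the per-protocol law. ∎

### A.7 Proofs of the Lemmas

#### A.7.1 Proof of Lemma A.1

Change the reward in $\xi_k(h,a,u)$ only when $u$ does not reach $(h,a)$. Set it to $b_k$ if all treatments in $(h,a)$ agree with $\pi^{\rm b}$, and to $0$ otherwise. The observed law is unchanged. A unit that does not reach a pair reaches none of its continuations.

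Suppose a unit reaches a departure history $h$. From stage $k$ on, it now earns $B_kS_h$ under $\pi$ and $B_k(1-F_h)$ under $\pi^{\rm b}$. Its earlier rewards are the same under both regimes.

Any other unit either has the same path under both regimes, or meets an unreached pair while the regimes still agree. In the second case it earns the maximal reward under $\pi^{\rm b}$ from then on. In both cases it gains nothing from $\pi$. ∎

#### A.7.2 Proof of Lemma A.2

For Part 1, take all expectations given $H_k=h$, and write $\kappa=\kappa(a\mid h,U)$. Put $\sigma=Es$ and $\sigma^+=E[\kappa s]/E\kappa$. The latter is the mean of $s$ given also $A_k=a$. Then
$$\sigma-\sigma^+=E[(1-\kappa)(s-\sigma^+)].$$
Units with $\kappa=1$ contribute zero, and units with $\kappa=0$ contribute at most zero. Responders have $1-\kappa\le p$ and $(s-\sigma^+)_+\le s(1-\sigma^+)$. Hence
$$\sigma-\sigma^+\le p(1-\sigma^+)\min\{\sigma,c\},$$
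which rearranges to $\sigma^+\ge\psi(\sigma)$.

For Part 2, let $h'$ be an observed history of stage $t\ge k$ that continues $h$ according to $\pi$. Let $\ell(h')$ be the sum of its rewards from stage $k$ to stage $t-1$. Put
$$g(h')=\{\ell(h')+v^\pi(h')\}/B_k,\qquad\sigma(h')=E[S_h\mid H_t=h'].$$
We show by backward induction that $g(h')\ge\psi^{K+1-t}(\sigma(h'))$. At $t=K+1$ the two sides are equal. For $t\le K$, the induction hypothesis and Jensen's inequality give
$$
g(h')=E[g(H_{t+1})\mid h',\pi(h')]\ge\psi^{K-t}\big(E[S_h\mid h',\pi(h')]\big). \tag{A.4}
$$
Units at $h'$ with $\kappa(\pi(h')\mid h',u)=0$ have $S_h=\ell(h')/B_k$, the smallest possible value. Part 1 therefore applies and completes the induction.

Taking $h'=h$ in (A.4) gives the first inequality. The second follows from the same argument applied to losses along $\pi^{\rm b}$. ∎

#### A.7.3 Proof of Lemma A.3

We may assume $\eta>0$. We may also assume $r\le p/q$, since the hypothesis becomes stronger as $r$ grows. Let $w_1$ and $w_0$ be the masses of responders with $(S,F)=(1,0)$ and $(0,1)$, respectively. Put
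$$d_1=E[1-\kappa;\,S=F=0],\qquad d_0=E[\kappa;\,S=F=0],$$
so that $d_0+d_1=\delta$. Let $\omega_1=E[\kappa\mid S=F=1]$ and $\omega_0=1-\omega_1$. Then $\omega_i\ge q$ and $\omega_0\omega_1\ge pq$, and
$$
N_{11}\ge\omega_1\eta+qw_1,\quad N_{01}\le pw_1+d_1,\quad N_{00}\ge\omega_0\eta+qw_0,\quad N_{10}\le pw_0+d_0. \tag{A.5}
$$

By hypothesis there are positive numbers $t_1\le N_{01}/N_{11}$ and $t_0\le N_{10}/N_{00}$ with $t_0t_1=r/q$. With $y_i=p/t_i-q$, (A.5) gives
$$\omega_i\eta\le y_iw_i+d_i/t_i .$$
Write $G=\Phi(r)$ and $f_i=\min\{G/y_i,\ (1+G)t_i\}$, omitting the first entry if $y_i\le0$. Then $f_i\omega_i\eta\le Gw_i+(1+G)d_i$. It suffices to prove
$$\omega_0f_0+\omega_1f_1\ge1-G, \tag{A.6}$$
because summing over $i$ then gives $\eta-\delta\le G(\eta+w_0+w_1+\delta)\le G$.

The number $\tau$ solves $1-2\tau^2=2\sqrt r\,\tau+qr/p$. Also $\sqrt{G/(1+G)}\ge\tau$ by the definition of $\Phi$. Hence
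$$1-G\le(1+G)(1-2\tau^2)=(1+G)(2\sqrt r\,\tau+qr/p). \tag{A.7}$$
We check (A.6) in three cases, using the inequality of arithmetic and geometric means in each.

*Case 1: $f_i=(1+G)t_i$ for both $i$.* The sum in (A.6) is at least $2(1+G)\sqrt{pr}$. Since $2+r(1-2q/p)\le2+r(1-q/p)^2$,
$$2\tau+q\sqrt r/p=\sqrt{2+r(1-2q/p)}-\sqrt r\,(1-q/p)\le\sqrt2\le2\sqrt p .$$
Now apply (A.7).

*Case 2: $f_i=G/y_i$ and $f_j=(1+G)t_j$, where $j=1-i$.* Here $t_j=r(q+y_i)/(pq)$. The sum is
$$
\frac{\omega_iG}{y_i}+\frac{\omega_j(1+G)ry_i}{pq}+\frac{\omega_j(1+G)r}p\ \ge\ 2\sqrt{rG(1+G)}+\frac{(1+G)qr}p .
$$
This is at least the right-hand side of (A.7).

*Case 3: $f_i=G/y_i$ for both $i$.* Here $y_0,y_1>0$ and $(q+y_0)(q+y_1)=D:=p^2q/r>q^2$. Expanding shows that
$$
\Big(\frac1{y_0}-\frac q{D-q^2}\Big)\Big(\frac1{y_1}-\frac q{D-q^2}\Big)=\frac D{(D-q^2)^2}.
$$
Both factors are positive, because $qy_i<D-q^2$. The sum is therefore at least $G(q+2\sqrt{pqD})/(D-q^2)$. This is at least $1-G$ exactly when
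$$G\ge\frac{D-q^2}{(\sqrt D+\sqrt{pq})^2}=\frac{p^2-qr}{p(\sqrt p+\sqrt r)^2},$$
which holds by the definition of $\Phi$. ∎

#### A.7.4 Proof of Lemma A.4

Assume $\eta>0$ and, by symmetry, $N_{11}\le N_{00}$. In the notation of (A.5), let $x=\eta+w_1\le c$ and $T=qx+N_{10}$. We have $N_{11}\ge qx$. Moving the excess $N_{11}-qx$ to the larger cell $N_{00}$ does not increase the product of the two cells. Thus $qx(1-T-N_{01})\le\theta N_{10}N_{01}$, and
$$N_{01}\ge\frac{qx(1-T)}{qx+\theta N_{10}}\ge\frac{qx(1-T)}{\theta T}.$$
Since $w_0\le c-x$, (A.5) also gives $d_0\ge T-pc+(p-q)x$. Therefore
$$\delta+w_1\ge d_0+N_{01}\ge\{T-pc+(p-q)x\}_++\frac{qx(1-T)}{\theta T}.$$

If $T\le pc$, the last term alone is at least $x\,q(1-pc)/(\theta pc)$. If $T>pc$, then $T-pc\ge(x/c)(T-pc)$, so the right-hand side is at least
$$x\Big(\frac Tc-q+\frac q{\theta T}-\frac q\theta\Big)\ge x\Big(2\sqrt{\frac q{\theta c}}-q-\frac q\theta\Big).$$
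In both cases $\delta+w_1\ge\Lambda(\eta+w_1)$. As $\Lambda\ge1$, it follows that $\delta\ge\Lambda\eta$. ∎

## Appendix B. Proofs Regarding Sharpness

In every construction, the only reward is a binary terminal outcome $Y$. The IVs are independent and take the values $-1,0,+1$ with probabilities $q,1-2q,q$. For $q=1/2$ they are fair coins.

A unit takes $+1$ with probability $q$ by doing so when $Z=+1$, and with probability $p$ by doing so when $Z\ge0$. All our models are therefore monotone. Wherever a treatment is not specified, it is decided by a fair coin contained in $U$. This ensures positivity and creates no responders.

In any IV model with the same observed law, the IVs are again independent of $U$. Conditioning on them thus amounts to setting them, and we may use the natural bounds of Robins (1989) and Manski (1990).

We describe a table by the masses of its types $(\kappa,S,F)$. A table defines a single-stage model with $Y(+1)=S$ and $Y(-1)=1-F$. In that model,
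$$
L\ge P(A=+1,Y=1\mid Z=+1)+P(A=-1,Y=0\mid Z=-1)-1=\eta-\delta. \tag{B.1}
$$

### B.1 Sharpness in Theorem 2.1

Let $c>e$ and $\eta=(1-e)(2-c/e)$, so that $\eta\le1-e\le c$. Give the types $(\frac12,1,1)$, $(\frac12,1,0)$, $(1,0,0)$ and $(0,0,0)$ the masses
$$\eta,\qquad c-\eta,\qquad e-c/2,\qquad1-e-c/2.$$
Then $E\kappa=e$, $\mu=c/(2e)$ and $\nu=1-\mu$, so the NUCA ranking holds. Also $\eta-\delta=(2e-1)(c/e-1)$, and (B.1) applies. Decreasing $\eta$ slightly makes the NUCA ranking strict. ∎

### B.2 Sharpness in Theorem 3.2

Let $r=\rho q^{2K-1}<p/q$. We use the types $(q,1,1)$, $(q,1,0)$, $(p,0,1)$ and $(0,0,0)$, with masses $\eta$, $w_1$, $w_0$ and $\delta$.

If the first entry of $\Phi(r)$ is the larger, take $w_1=0$ and
$$\eta:w_0:\delta=1:\frac{\sqrt r}\tau:\Big(\sqrt r\,\tau+\frac{qr}p\Big).$$
Before normalization, $N_{11}=q$ and $N_{10}N_{01}=rN_{00}$. Also $\eta-\delta=\tau^2(2+\sqrt r/\tau)$, and the total mass is $(1-\tau^2)(2+\sqrt r/\tau)$.

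If the second entry is the larger, take $\delta=0$, $\eta=\Phi(r)$, $w_0=\sqrt r/(\sqrt p+\sqrt r)$ and $w_1=1-\eta-w_0\ge0$. Then $N_{10}/N_{11}=\sqrt{pr}/q$ and $N_{01}/N_{00}=\sqrt{r/p}$.

In both cases,
$$\eta-\delta=\Phi(r),\qquad N_{10}N_{01}=(r/q)N_{11}N_{00}.$$

Use this table for the first treatment, with no covariates. At later stages, as long as all treatments have been $+1$, units with $S=1$ take $+1$ only when $Z_k=+1$, and the other units always take $+1$. As long as all treatments have been $-1$, units with $F=1$ take $-1$ only when $Z_k=-1$, and the other units always take $-1$. The outcome is $S$ on the constant path $+1$, is $1-F$ on the constant path $-1$, and is $0$ on every other path.

Let $\pi$ start with $+1$ and $\pi^{\rm b}$ with $-1$, and let both repeat the first treatment thereafter. At the first stage,
$$
\operatorname{odds}(v^\pi)=q^{K-1}N_{11}/N_{10},\qquad\operatorname{odds}(v^{\pi^{\rm b}})=q^{1-K}N_{01}/N_{00}.
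$$
So (3.1) holds with equality, and $\pi^{\rm b}$ is SRA-optimal if $\rho\ge1$.

In every compatible model, setting all IVs to $+1$ shows that $V^\pi\ge ES$. Setting them all to $-1$ shows that $1-V^{\pi^{\rm b}}\ge EF$. Hence $\Delta(\pi,\pi^{\rm b})\ge\Phi(r)$. ∎

### B.3 Sharpness in Theorems 3.1 and 3.3

Both results use a departure at the last stage. Start with a table that has $\kappa\in\{0,q,p,1\}$, $\eta>0$ and $N_{11}N_{00}<N_{10}N_{01}$. Choose $\beta_1,\dots,\beta_{K-1}\in(0,1]$ and $M\ge0$, and put $\gamma=\prod_{t<K}(1-p\beta_t)$. To form the population, multiply the helped mass of the table by $1/\gamma$, add a mass $M$ of *inert* units, and normalize.

There are no covariates before stage $K$. At stage $t<K$, on the constant path $-1$, each helped unit is a responder with probability $\beta_t$, independently across stages. It then takes $-1$ only when $Z_t=-1$. All other units take $-1$.

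Non-inert units that stay on this path receive $X_K=1$; call the resulting history $h^*$. There they behave as in the single-stage model of the table. In all other cases $X_K=0$ and $Y=0$.

Helped units stay on the path with probability $\gamma$, so the distribution of types given $H_K=h^*$ is the original table. Every SRA-optimal DTR therefore chooses $-1$ at $h^*$, and also along the path to $h^*$. Let $\pi$ differ from such a DTR only at $h^*$.

Setting $Z_1=\dots=Z_{K-1}=-1$ keeps every unit on the path, in every compatible model. Applying the bound (B.1) to the units that then arrive at $h^*$ gives
$$
\Delta(\pi,\pi^{\rm b})\ge\frac{\eta/\gamma-\delta}{\eta/\gamma+1-\eta+M}. \tag{B.2}
$$

Let $\mathcal T(c,d)$ be the table that gives the types $(q,1,1)$, $(1,0,0)$, $(0,0,0)$ and $(0,0,1)$ the masses $c$, $d$, $d$ and $1-c-2d$. Its responders have mass $c$, and it has $\eta=c$ and $\delta=2d$. It satisfies $N_{11}N_{00}<N_{10}N_{01}$ exactly when $d>\sqrt{qc}-qc$.

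**Theorem 3.1.** As $G_K$ is nondecreasing in $c$, it suffices to treat $c$ slightly above the threshold. Take all $\beta_t=1$, so that $1/\gamma=\Gamma:=q^{1-K}$. Take $M$ so large that the helped share of the population is at most $c$. This share only falls along the path, so Assumption 2 holds before stage $K$.

Suppose first that the threshold is $4q^{2K-1}/(1+2q^K)^2=4q/(\Gamma+2q)^2$. For $c$ above it, we can choose $d$ with
$$\sqrt{qc}-qc<d<\Gamma c/2.$$
At the threshold, $c(1+\Gamma)<1$ is equivalent to $4pq<\Gamma^2$. This holds unless $K=1$ and $q=1/2$, a case already covered by Theorem 2.1. So $\mathcal T(c,d)$ has nonnegative masses for $c$ close to the threshold, and (B.2) is positive.

It remains to treat $K=1$ with $q/(1-q^2)<c<1$. Choose $\lambda$ with $q(1-pc)/(pc)<\lambda<1$. Give the types $(q,1,1)$, $(p,0,1)$, $(0,0,0)$ and $(0,0,1)$ the masses $\eta$, $c-\eta$, $\lambda\eta$ and $1-c-\lambda\eta$. As $\eta\to0$,
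$$\frac{N_{11}N_{00}}{N_{10}N_{01}}\to\frac{q(1-pc)}{\lambda pc}<1.$$
For small $\eta$ the NUCA-optimal rule is therefore $-1$, while $\eta-\delta=(1-\lambda)\eta>0$. ∎

**Theorem 3.3.** Use $\mathcal T(c,\sqrt{qc})$, whose masses are nonnegative for $c\le1/4$. Take $M=0$ and
$$\sigma_t=1-(1-c)(1-pc)^{K-t},\qquad\beta_t=c/\sigma_t\le1.$$
Then $\sigma_K=c$ and $\operatorname{odds}(\sigma_{t+1})=(1-p\beta_t)\operatorname{odds}(\sigma_t)$. So $\sigma_t$ is the helped share on the path at stage $t$, and the responder share there is exactly $c$. Thus Assumption 2 holds, and (B.2) becomes
$$
\Delta(\pi,\pi^{\rm b})\ge\sigma_1-(1-\sigma_1)\frac{2\sqrt{qc}}{1-c}\ \ge\ 1-(1-c)(1-pc)^{K-1}-2\sqrt{qc}. \qquad∎
$$
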